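\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\Da}{\mathbf{D}^{(1)}}
\newcommand{\Db}{\mathbf{D}^{(2)}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Matching of Markov Databases Merged From Separately Sampled Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When all rows of a Markov database undergo the same column deletions and replications, the matching capacity is known to equal the erasure bound. This paper treats databases whose rows are sampled in batches, each with its own repetition pattern, and are then merged without batch labels. The matching capacity is determined for every batch size, whether bounded, subexponential or exponential in the number of columns. The result allows any positive transition matrix and memoryless noise. The capacity is the median of three terms: the information rate of a single row, the information rate of a batch, and a new term which accounts for the unknown partition. For i.i.d.\ uniform bits with deletion probability above $0.65$, growing batches of subexponential size give exactly half of the erasure bound. A strong converse shows that above capacity only a vanishing fraction of the rows can be matched. For batches of unequal sizes, the optimal fraction of matched rows is also determined.
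\end{abstract}

\section{Introduction}
\label{sec:intro}
Removing names from a dataset offers little protection when an attacker holds correlated records of the same people~\cite{sweeney,narayanan}. The limits of such attacks are studied through the database matching problem. Cullina \emph{et al.}~\cite{cullina} and Dai \emph{et al.}~\cite{dai} found conditions for recovering the correspondence between discrete and Gaussian databases, respectively. Shirani \emph{et al.}~\cite{shirani} allowed a vanishing fraction of errors and related the admissible growth rate of the number of rows to a mutual information.

Time-indexed data also suffer from synchronization errors, which Bakirtas and Erkip modeled by column deletions~\cite{be21} and then by column repetitions~\cite{be22}. The main theorem of~\cite{be22} concerns Markov rows that all share one repetition pattern. It states that the matching capacity is the erasure bound, which is the rate achievable when the pattern is known. Later papers treat adversarial deletions~\cite{beadv}, noise in the presence of seeds (pre-matched rows)~\cite{be24}, and unknown distributions~\cite{beagn}.

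The conclusion of~\cite{be22} raises the case in which subsets of rows are sampled separately, with different patterns, and then merged. To our knowledge, the closest result is that of~\cite{be24}. It gives the capacity when there is one pattern and bounds when each row has its own pattern. For the structures in between, it gives the bounds implied by these two extremes.

In this paper, we determine the capacity for all batch sizes, with the theorem of~\cite{be22} as the case of one noiseless batch. We also prove a strong converse and handle unequal batches. After merging, a column of the released database mixes entries from many original columns, so the histogram comparison of~\cite{be22} no longer applies. For large batches, we search over all possible collections of patterns. For small batches, we test tuples of row pairs, and a convexity argument reduces the many possible kinds of false tuples to three.

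Several of our tools have precedents. The change-of-measure bounds are in the information-spectrum style of~\cite{verduhan}, and information stability under synchronization errors goes back to Dobrushin~\cite{dobrushin}. Wang and Hu~\cite{wanghu} match several shuffled views by bounding the expected number of tuples that mix the underlying objects in each possible way. They also prove a vanishing-overlap converse, by a different method from ours. Our Lemma~\ref{lem:count} is a count of the same kind. In their problem each row comes with the label of its view, whereas here the rows of a batch are indistinguishable and their number may grow with $n$. The test in Lemma~\ref{lem:pair} is a relative of the coarse-block test used for the deletion channel in~\cite{sun}; see also~\cite{jeong}.

Section~\ref{sec:form} sets up the model. Section~\ref{sec:ach} states the results and proves achievability, Section~\ref{sec:conv} proves the converse, and Section~\ref{sec:concl} concludes. The lemmas are proved in the Appendix.

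\noindent{\em Notation:} We write $[n]=\{1,\dots,n\}$ and $x_A=(x_t)_{t\in A}$, and take logarithms to base $2$. Limits are as $n\to\infty$. An event holds w.h.p.\ if its probability tends to one, and $Z_n=o_P(a_n)$ means that $Z_n/a_n\to0$ in probability.

\section{Problem Formulation}
\label{sec:form}
We extend the definitions of~\cite{be22,be24} to several batches.

\begin{defn}{\textbf{(Unlabeled Markov Database)}}
Let $\mathbf P$ be a transition matrix with positive entries on a finite alphabet $\mathfrak X$, and let $\pi$ be its stationary distribution. The database $\Da$ has $m=m_n$ independent rows $X_1,\dots,X_m\in\mathfrak X^n$, each a stationary Markov chain with transition matrix $\mathbf P$. Its \emph{growth rate} is $R=\lim\frac1n\log m_n\in(0,\infty)$.
\end{defn}

The matrices $\gamma\mathbf I+(1-\gamma)\mathbf U$ considered in~\cite{be22} all have positive entries.

\begin{defn}{\textbf{(Noisy Repetition)}}
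A \emph{repetition pattern} is a vector of $n$ i.i.d.\ entries with distribution $p_S$ on $\{0,\dots,s_{\max}\}$. The \emph{deletion probability} is $\delta=p_S(0)$. A row is \emph{sampled} with a pattern by repeating each symbol as many times as the pattern specifies, and passing the resulting string through a memoryless channel $p_{Y|X}$ with a finite output alphabet.
\end{defn}

We assume that $\delta<1$ and that $p_{Y|X}(\cdot|x)$ depends on $x$. Otherwise a sampled row is independent of the original.

\begin{defn}{\textbf{(Merged Database)}}
Fix positive batch sizes $W_1,\dots,W_L$ with sum $m$. The sizes and $L$ may depend on $n$. Draw the following independently of each other and of $\Da$: a uniform map $b:[m]\to[L]$ subject to $|b^{-1}(l)|=W_l$ for all $l$, i.i.d.\ repetition patterns $S_1,\dots,S_L$, and a uniform permutation $\Theta$ of $[m]$. Row $Y_{\Theta(i)}$ of the \emph{merged database} $\Db$ is $X_i$ sampled with $S_{b(i)}$, with independent noise for different rows. We say that $X_i$ and $Y_{\Theta(i)}$ belong to batch $b(i)$. A pair $(i,j)$ is \emph{correct} if $j=\Theta(i)$ and \emph{wrong} otherwise.
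\end{defn}

\begin{defn}{\textbf{(Optimal Matched Fraction)}}
A \emph{matching scheme} maps $(\Da,\Db)$ to a function $\hat\Theta:[m]\to[m]$. It may use the distributions and the batch sizes, but it is given neither $b$, nor the patterns, nor any seeds. With $J\sim\mathrm{Unif}([m])$, the \emph{optimal matched fraction} is
\begin{align}
P_n=\max_{\text{schemes}}\Pr\big(\hat\Theta(J)=\Theta(J)\big).
\end{align}
\end{defn}

Randomization does not increase this maximum.

\begin{defn}{\textbf{(Matching Capacity)}}
Batches of a common size $W$ have \emph{type} $(w,\alpha)$ if $W\to w\in\mathbb N\cup\{\infty\}$ and $\log W/\log m\to\alpha\in[0,1]$. The \emph{matching capacity} of a type is the supremum of the growth rates at which $P_n\to1$.
\end{defn}

Thus $w<\infty$ forces $\alpha=0$. The model of~\cite{be22} has type $(\infty,1)$, and the independent repetition model of~\cite{be24}, without side information, has type $(1,0)$.

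\begin{defn}{\textbf{(Batch Information Rates)}}
The \emph{reference batch} consists of one pattern $\sS$, independent Markov rows $\sX_1,\sX_2,\dots$ of length $n$, and the rows $\sY_1,\sY_2,\dots$ obtained by sampling them with $\sS$. We write $p(\cdot)$ for its marginal and conditional mass functions. For $k\in\mathbb N$, let
\begin{align}
I_k&=\lim\frac{I(\sX_{[k]};\sY_{[k]})}{nk}, &
B_k&=\lim\frac{kH(\sY_1)-H(\sY_{[k]}|\sX_{[k]})}{nk},\\
I_\infty&=\lim\frac{I(\sX_1;\sY_1|\sS)}{n}, &
B_\infty&=\lim\frac{I(\sX_1,\sS;\sY_1)}{n}.
\end{align}
\end{defn}

These limits exist by Lemma~\ref{lem:rates} below. Note that $B_1=I_1$.

\section{Matching Capacity and Achievability}
\label{sec:ach}
We first state the results. Their achievability parts are proved in this section and their converse parts in Section~\ref{sec:conv}.

\begin{thm}{\textbf{(Matching Capacity of Merged Databases)}}\label{thm:main}
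For batches of type $(w,\alpha)$, the matching capacity is
\begin{align}
C(w,\alpha)=\max\left\{I_1,\ \min\left\{I_w,\ \frac{B_w}{2-\alpha-1/w}\right\}\right\},\label{eq:C}
\end{align}
where $1/\infty=0$. More precisely, $P_n\to1$ if $R<C(w,\alpha)$, and $P_n\to0$ if $R>C(w,\alpha)$.
\end{thm}

Since $I_1\le I_w$, the capacity is the median of the three terms. Below $I_1$, rows can be matched one at a time. Above $I_w$, matching fails even if the partition of $\Db$ into batches is revealed. The third term compares the total dependence among the $2m$ rows, about $mnB_w$ bits, with the roughly $(2-\alpha-1/w)\,m\log m$ bits that describe both the permutation and the partition.

Theorem~\ref{thm:main} is the special case of the next result in which $(w,\alpha)$ is deterministic.

\begin{thm}{\textbf{(Unequal Batch Sizes)}}\label{thm:gen}
Let $W^*=W_{b(J)}$ be the batch size of a uniformly chosen row. Suppose that $(W^*,\log W^*/\log m)$ converges in distribution to a random pair $(w,\alpha)$ in $(\mathbb N\cup\{\infty\})\times[0,1]$. Then
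\begin{align}
\Pr\big(C(w,\alpha)>R\big)\le\liminf P_n\le\limsup P_n\le\Pr\big(C(w,\alpha)\ge R\big).\label{eq:gen}
\end{align}
\end{thm}

The two bounds agree for all but countably many $R$. To evaluate~\eqref{eq:C}, let $\mathcal H(\mathbf Q)=-\sum_{x,x'}\pi(x)Q_{x,x'}\log Q_{x,x'}$.

\begin{cor}{\textbf{(Noiseless Growing Batches)}}\label{cor:noiseless}
Without noise, $B_\infty=\lim H(\sY_1)/n$ and
\begin{align}
I_\infty=(1-\delta)^2\sum_{r\ge0}\delta^r\,\mathcal H(\mathbf P^{r+1}).\label{eq:erasure}
\end{align}
If also $s_{\max}=1$, then $B_\infty=(1-\delta)\,\mathcal H\big((1-\delta)\mathbf P(\mathbf I-\delta\mathbf P)^{-1}\big)$. If, in addition, the entries are i.i.d.\ uniform bits and $\delta>0.65$, then
\begin{align}
C(\infty,\alpha)=\frac{1-\delta}{2-\alpha}\qquad\text{for all }\alpha\in[0,1].\label{eq:explicit}
\end{align}
\end{cor}
\begin{proof}
Here $\sY_1$ is a function of $(\sX_1,\sS)$, which gives the first claim and $I_\infty=\lim H(\sY_1|\sS)/n$. Consecutive retained columns at distance $r+1$ occur with frequency $(1-\delta)^2\delta^r$, which gives~\eqref{eq:erasure}, as in~\cite{be22}.

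If $s_{\max}=1$, the retained symbols of an infinite row form a stationary Markov chain with transition matrix $\sum_{r\ge0}(1-\delta)\delta^r\mathbf P^{r+1}$. The row $\sY_1$ is a prefix of this chain whose length differs from $(1-\delta)n$ by $O(\sqrt n)$ in mean. Its entropy is therefore within $O(\sqrt n)$ of that of the first $\lfloor(1-\delta)n\rfloor$ symbols.

For uniform bits we get $I_\infty=B_\infty=1-\delta$. Moreover, $I_1$ is at most the capacity of the binary deletion channel~\cite{dobrushin}, which is at most $0.4143(1-\delta)$ for $\delta>0.65$~\cite{rahmati}.
\end{proof}

Since $B_\infty\ge I_\infty$, we have $C(\infty,1)=I_\infty$, so~\eqref{eq:erasure} recovers the theorem of~\cite{be22}. More generally, take $2^{n\rho+o(n)}$ equal batches with $\rho<R$, so that $\alpha=1-\rho/R$. The condition $R<C(\infty,\alpha)$ becomes
\begin{align}
R<\max\big\{I_1,\ \min\{I_\infty,\ B_\infty-\rho\}\big\}.
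\end{align}
The erasure bound thus survives as long as $\rho\le B_\infty-I_\infty=\lim I(\sS;\sY_1)/n$.

It also follows that adding users can destroy anonymity. In the setting of~\eqref{eq:explicit}, spread the users evenly over $\lfloor2^{n\rho}\rfloor$ sampling devices, where $I_1<\rho<(1-\delta)/2$. For $I_1<R<\rho$, each user has a separate device and $P_n\to0$. For $\rho<R<1-\delta-\rho$, devices are shared and $P_n\to1$. For $R>1-\delta-\rho$, again $P_n\to0$.

We now prepare the proof of Theorem~\ref{thm:gen}. For finite sets $M\subseteq A$ with $A\ne\emptyset$, let
\begin{align}
\imath(x_M;y_A)=\log\frac{p(y_A|x_M)}{\prod_{t\in A}p(y_t)}.
\end{align}
For a single pair this is the information density $\imath(x;y)=\log\frac{p(y|x)}{p(y)}$. Throughout, a log-ratio with zero numerator is $-\infty$.

\begin{lem}{\textbf{(Stability and Convexity)}}\label{lem:rates}
\begin{enumerate}[label=(\alph*)]
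\item The variable $\frac1n\imath(\sX_M;\sY_A)$ converges in $L^1$ to a constant $d(|A|,|M|)$, with $d(1,0)=0$, $d(k,k)=kB_k$ and $d(k,k)-d(k,0)=kI_k$. Also, in $L^1$,
\[
\frac1n\log\frac{p(\sY_1|\sX_1,\sS)}{p(\sY_1|\sS)}\to I_\infty,\qquad
\frac1n\log\frac{p(\sY_1|\sX_1,\sS)}{p(\sY_1)}\to B_\infty .
\]
\item The sequences $j\mapsto d(a,j)$, $a\mapsto d(a,0)$ and $a\mapsto d(a,a)$ are convex.
\item $I_1\le I_k\le I_\infty$ and $kB_k\le I_1+(k-1)B_\infty$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:rates}.\end{proof}

For large batches we use a mixture score. Let $\mathcal B\subseteq[L]$ be deterministic. A \emph{pool} is a collection $\mathbf s=(s_l)_{l\in\mathcal B}$ of patterns, and its score is
\begin{align}
\imath_{\mathbf s}(x;y)=\log\frac{\sum_{l\in\mathcal B}W_l\,p(y|x,s_l)}{\sum_{l\in\mathcal B}W_l\,p(y|s_l)}.
\end{align}
For every $\mathbf s$ and $y$ we have $\E\,2^{\imath_{\mathbf s}(\sX_1;y)}\le1$, and hence
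\begin{align}
\Pr\big(\imath_{\mathbf s}(\sX_1;y)\ge\tau\big)\le2^{-\tau}.\label{eq:markov}
\end{align}
Put $\alpha_i=\log W_{b(i)}/\log m$ and $\psi(\alpha)=\min\{I_\infty,\,B_\infty-(1-\alpha)R\}$. Note that $\max\{I_1,\psi(\alpha)\}-R$ has the same sign as $C(\infty,\alpha)-R$.

\begin{lem}{\textbf{(Score Under the True Pool)}}\label{lem:score}
Let $\mathbf S=(S_l)_{l\in\mathcal B}$ and $\epsilon>0$.
\begin{enumerate}[label=(\alph*)]
\item All but $o_P(m)$ of the rows $i$ with $b(i)\in\mathcal B$ satisfy $\imath_{\mathbf S}(X_i;Y_{\Theta(i)})\ge n(\psi(\alpha_i)-\epsilon)$.
\item If $\mathcal B=[L]$, all but $o_P(m)$ rows satisfy $\imath_{\mathbf S}(X_i;Y_{\Theta(i)})\le n(\max\{I_1,\psi(\alpha_i)\}+\epsilon)$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:score}.\end{proof}

For small batches we test several pairs at once. The next lemma lets us exclude tuples in which two matching rows occupy different positions.

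\begin{lem}{\textbf{(Pair Test)}}\label{lem:pair}
There are sets $\mathcal G_n$ such that $\Pr((\sX_1,\sY_1)\in\mathcal G_n)\to1$ and $\Pr((\sX_2,\sY_1)\in\mathcal G_n)\to0$.
\end{lem}
\begin{proof}See Appendix~\ref{app:pair}.\end{proof}

A \emph{$k$-bundle} is a list $((i_t,j_t))_{t\in[k]}$ of index pairs with distinct $i_t$ and distinct $j_t$. Its contents are $x_t=X_{i_t}$ and $y_t=Y_{j_t}$. Given $\epsilon>0$, it is \emph{typical} if
\begin{align}
\big|\imath(x_M;y_A)-n\,d(|A|,|M|)\big|&\le n\epsilon&&\text{for all }M\subseteq A\subseteq[k],\ A\neq\emptyset,\label{eq:T1}\\
(x_t,y_{t'})&\notin\mathcal G_n&&\text{for all }t\ne t'.\label{eq:T2}
\end{align}
The correct pairs of a batch of size $k$, listed by increasing $i$, form a \emph{true bundle}. By Lemmas~\ref{lem:rates} and~\ref{lem:pair}, a given true $k$-bundle is typical w.h.p.

A bundle is \emph{uncrossed} if $\Theta(i_t)\ne j_{t'}$ for all $t\ne t'$. Row $j$ of $\Db$ is \emph{regular} if $(X_{\Theta^{-1}(j)},Y_j)\in\mathcal G_n$. All but $o_P(m)$ rows are regular. By~\eqref{eq:T2}, a typical bundle whose $\Db$-rows are regular is uncrossed.

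The \emph{shape} of a bundle is $\sigma=(\mathcal P,M)$. Here $\mathcal P$ is the partition of $[k]$ according to the batches of the rows $Y_{j_t}$, and $M=\{t:\Theta(i_t)=j_t\}$. The shape $(\{[k]\},[k])$ is \emph{true} and all others are \emph{false}. Let
\begin{align}
g(a,j)=d(a,j)-(a+j-1)R,\qquad
\Delta(\sigma)=\sum_{A\in\mathcal P}g(|A|,|A\cap M|)-g(k,k).
\end{align}

\begin{lem}{\textbf{(Number of Typical Bundles)}}\label{lem:count}
Fix $k$ and $\epsilon$.
\begin{enumerate}[label=(\alph*)]
\item Consider the typical uncrossed $k$-bundles of shape $\sigma$ whose $\Db$-rows all lie in batches of size at most $n$. Their expected number is at most $m\,2^{n(\Delta(\sigma)+(k+1)\epsilon+o(1))}$.
\item If $I_1\le R<C(k,0)$, then $\Delta(\sigma)<0$ for every false shape.
\item If $R>C(k,0)$, then
\begin{align}
\phi=\max\{(2k-1)R-kB_k,\ k(R-I_k)\}\label{eq:phi}
\end{align}
is positive, and $\Delta(\sigma)\le\phi$ for every shape. The inequality is strict if $M\ne\emptyset$.
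\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:count}.\end{proof}

Finally, we separate the two scales. For each fixed $K$ we have $\Pr(W^*\le K)\to\Pr(w\le K)$. We may therefore choose $K_n\le n$ tending to infinity so slowly that $\Pr(W^*\le K_n)\to\Pr(w<\infty)$. A batch, and each of its rows, is \emph{small} if its size is at most $K_n$ and \emph{large} otherwise. This choice has three consequences.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item There are $o(m)$ large batches.
\item The fraction of rows in batches with sizes in $(K,K_n]$ tends to $\Pr(K<w<\infty)$, which vanishes as $K\to\infty$.
\item The deterministic measure that puts mass $1/m$ at $\alpha_i$ for each large row $i$ converges weakly to $\Pr(w=\infty,\alpha\in\cdot)$. Indeed, $\alpha_i\to0$ uniformly over small rows, and $\alpha=0$ when $w<\infty$.
\end{enumerate}

\begin{proof}[Proof of achievability in Theorem~\ref{thm:gen}]
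If $R<I_1$, take $0<\epsilon<I_1-R$ and match $i$ to any $j$ with $\imath(X_i;Y_j)\ge n(R+\epsilon)$. The correct pair passes w.h.p. The two rows of a wrong pair are independent, so it passes with probability at most $2^{-n(R+\epsilon)}$. Hence $P_n\to1$.

Now assume $R\ge I_1$. Fix $K$ and let $\mathcal K=\{k\le K:C(k,0)>R\}$. If $k\in\mathcal K$, then $k\ge2$, and Lemma~\ref{lem:rates}(c) gives
\[
R<I_k\le I_\infty,\qquad(2k-1)R<kB_k\le R+(k-1)B_\infty .
\]
Thus $2R<B_\infty$ and $\psi(0)>R$. If $\mathcal K\neq\emptyset$, take $\epsilon>0$ so small that $\psi(0)>R+2\epsilon$ and that $\Delta(\sigma)+(k+1)\epsilon<0$ for all $k\in\mathcal K$ and all false shapes. This is possible by Lemma~\ref{lem:count}(b). If $\mathcal K=\emptyset$, take any $\epsilon>0$. The scheme is as follows.
\begin{enumerate}[label=\textbf{\arabic*)}]
\item Let $\mathcal B$ index the large batches. For each pool $\mathbf s$, call $(i,j)$ an \emph{$\mathbf s$-edge} if $\imath_{\mathbf s}(X_i;Y_j)\ge n(R+\epsilon)$.
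\item Over all pools $\mathbf s$, find a largest matching $\mathcal M$ made of $\mathbf s$-edges. Accept its pairs and remove their rows.
\item Among the remaining rows, find a family of row-disjoint typical bundles, with sizes in $\mathcal K$, that has the largest total number of pairs. Accept these pairs.
\item Match the other rows arbitrarily.
\end{enumerate}
By (F1), the number of pools is at most $(s_{\max}+1)^{n|\mathcal B|}=2^{o(mn)}$.

\emph{Wrong pairs in Step 2.} Condition on $\Theta$ and $b$. Fix $\beta\in(0,1)$ and let $t=\lceil\beta m\rceil$. View a wrong pair $(i,j)$ as an arc from $i$ to $\Theta^{-1}(j)\neq i$. In a matching, each arc shares a vertex with at most two others. So any $3t$ wrong pairs in $\mathcal M$ include $t$ vertex-disjoint arcs.

There are at most $2^mm^t$ sets of $t$ vertex-disjoint arcs. For each of them, the $t$ rows of $\Da$ involved are i.i.d.\ and jointly independent of the $t$ rows of $\Db$ involved. By~\eqref{eq:markov} and a union bound over arc sets and pools,
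\begin{align}
\Pr(\mathcal M\text{ has at least }3t\text{ wrong pairs})\le2^{o(mn)}\,2^m\big(m\,2^{-n(R+\epsilon)}\big)^t\to0 .
\end{align}
Hence $\mathcal M$ has $o_P(m)$ wrong pairs.

\emph{Correct pairs in Step 2.} The true pool is one of the candidates. Lemma~\ref{lem:score}(a) and (F3) therefore give
\begin{align}
|\mathcal M|\ge(\chi_\epsilon-o_P(1))m,\qquad\chi_\epsilon=\Pr\big(w=\infty,\ \psi(\alpha)>R+2\epsilon\big).\label{eq:size}
\end{align}

\emph{Step 2 removes few small rows.} Fix $K'$, and let $t$ be as above. Since $R\ge I_1$, all but $o_P(m)$ correct pairs have information density at most $n(R+\epsilon/2)$. For a fixed pool, a change of measure and~\eqref{eq:markov} give
\begin{align}
\Pr\big(\imath(\sX_1;\sY_1)\le n(R+\epsilon/2),\ \imath_{\mathbf s}(\sX_1;\sY_1)\ge n(R+\epsilon)\big)\le2^{-n\epsilon/2}.\label{eq:smallpass}
\end{align}
Any $K't$ correct pairs from batches of size at most $K'$ include $t$ from distinct batches, and pairs from distinct batches are independent given $\Theta$ and $b$. The probability that, for some pool, $K't$ such pairs satisfy the event in~\eqref{eq:smallpass} is thus at most $2^{o(mn)}2^m2^{-tn\epsilon/2}\to0$. Since $\beta$ and $K'$ are arbitrary, (F2) shows that $\mathcal M$ has $o_P(m)$ correct pairs from small batches.

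\emph{Step 3.} Suppose $\mathcal K\ne\emptyset$. As $\psi$ is nondecreasing, $\chi_\epsilon=\Pr(w=\infty)$. By the three preceding estimates, Step 2 removes all but $o_P(m)$ large rows and only $o_P(m)$ small rows of each database. The true bundles with sizes in $\mathcal K$ that are typical and untouched contain $(\Pr(w\in\mathcal K)-o_P(1))m$ pairs. So Step 3 accepts at least this many pairs.

By disjointness, only $o_P(m)$ selected bundles contain a $\Db$-row that is large or not regular. Every other selected bundle with a wrong pair is uncrossed, has a false shape, and is counted in Lemma~\ref{lem:count}(a). By the choice of $\epsilon$, there are $o_P(m)$ such bundles. Each bundle has at most $K$ pairs, so Step 3 accepts $o_P(m)$ wrong pairs.

Whether or not $\mathcal K$ is empty, we obtain $\liminf P_n\ge\chi_\epsilon+\Pr(w\in\mathcal K)$. For $R\ge I_1$, the conditions $\psi(\alpha)>R$ and $C(\infty,\alpha)>R$ are equivalent. Letting $\epsilon\to0$ and then $K\to\infty$ proves the lower bound in~\eqref{eq:gen}.
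\end{proof}

\section{Converse}
\label{sec:conv}
A scheme is not required to recover the batches. It is therefore not enough to show that the permutation and the partition cannot be recovered together. For large batches, we reveal the patterns and use a change of measure. For bounded batches, we show that matching any positive fraction of the rows would confine the permutation and the partition to a list that is too short.

\begin{proof}[Proof of the converse in Theorem~\ref{thm:gen}]
\emph{Large batches.} Fix a scheme and $\epsilon,\beta\in(0,1)$. Let $t=\lceil\beta m\rceil$, $\mathcal B=[L]$ and $\mathbf S=(S_l)_{l\in[L]}$. Let $\mathcal F$ be the event that at least $t$ rows $i$ satisfy
\begin{align}
\hat\Theta(i)=\Theta(i)\quad\text{and}\quad\imath_{\mathbf S}(X_i;Y_{\Theta(i)})\le n(R-\epsilon).\label{eq:low}
\end{align}
Consider an auxiliary model in which the $b(i)$ are i.i.d.\ with $\Pr(b(i)=l)=W_l/m$. Our model is the auxiliary one conditioned on the batch sizes being $W_1,\dots,W_L$. This event has probability
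\begin{align}
\frac{m!}{m^m}\prod_l\frac{W_l^{W_l}}{W_l!}\ge e^{-m}.\label{eq:type}
\end{align}
In the auxiliary model, given $\mathbf S$ and $\Theta$, the correct pairs are i.i.d.\ and their information density is $\imath_{\mathbf S}$.

Fix $T\subseteq[m]$ with $|T|=t$. Condition on $\mathbf S$ and on $(\Theta(i),X_i,Y_{\Theta(i)})_{i\notin T}$. The probability that $\Theta$ restricts to a given bijection $\theta:T\to\Theta(T)$, and that the remaining rows take given values, is
\[
\frac1{t!}\,Q(x_T,y_{\Theta(T)})\prod_{i\in T}2^{\imath_{\mathbf S}(x_i;y_{\theta(i)})}.
\]
Here $Q$ is the product of the row marginals and does not depend on $\theta$. For each value of the rows, at most one $\theta$ agrees with $\hat\Theta$. So~\eqref{eq:low} holds for all $i\in T$ with probability at most $2^{tn(R-\epsilon)}/t!$. By a union bound over $T$ and~\eqref{eq:type}, in the original model
\begin{align}
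\Pr(\mathcal F)\le(2e)^m\big(e\,2^{n(R-\epsilon)}/t\big)^t\to0 .
\end{align}
Together with Lemma~\ref{lem:score}(b), this shows that all but $o_P(m)$ correctly matched rows have $\max\{I_1,\psi(\alpha_i)\}\ge R-2\epsilon$. Apply (F3) and let $\epsilon\to0$. The large rows then contribute at most
\begin{align}
\Pr\big(w=\infty,\ C(\infty,\alpha)\ge R\big)\label{eq:large}
\end{align}
to $\limsup P_n$.

\emph{Reduction for small batches.} By~\eqref{eq:large} and (F2), it remains to show that batches of size $k$ contribute $o(1)$ to $P_n$ whenever $\Pr(w=k)>0$ and $R>C(k,0)$. Reveal which rows of the two databases lie in such batches. These rows form a model with common batch size $k$ and growth rate $R$, independent of all other rows. We may thus assume $m=kL$ and $W_l=k$ for all $l$, and we must show $P_n\to0$.

Let $\mathbf D=(\Da,\Db)$, let $\Pi$ be the unlabeled partition of the rows of $\Db$ into batches, and let $\Sigma=(\Theta,\Pi)$. The two components of $\Sigma$ are independent and uniform. So $\Sigma$ is uniform on a set of size
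\[
N=\frac{(m!)^2}{(k!)^LL!}=2^{nL((2k-1)R+o(1))}.
\]
The true bundles determine $\Sigma$. Given $\Sigma$, their contents are i.i.d.\ copies of $(\sX_{[k]},\sY_{[k]})$.

\emph{Posterior probability of $\Sigma$.} Write $P$ for the mass functions of this model. Let $Q_0$ be the product of the marginals of all $2m$ rows, and let $Q_\Pi(\mathbf D)=P(\Da)P(\Db|\Pi)$. By Markov's inequality, $P(\mathbf D)\ge Q_0(\mathbf D)/n$ and $P(\mathbf D|\Pi)\ge Q_\Pi(\mathbf D)/n$ w.h.p. On this event,
\[
P(\Sigma|\mathbf D)\le\frac nN\,\frac{P(\mathbf D|\Sigma)}{Q_0(\mathbf D)},\qquad
P(\Sigma|\mathbf D)\le P(\Theta|\mathbf D,\Pi)\le\frac n{m!}\,\frac{P(\mathbf D|\Sigma)}{Q_\Pi(\mathbf D)}.
\]
The logarithms of the two likelihood ratios are sums over the true bundles of $\imath(x_{[k]};y_{[k]})$ and of $\imath(x_{[k]};y_{[k]})-\imath(x_\emptyset;y_{[k]})$, respectively. By the $L^1$ convergence in Lemma~\ref{lem:rates}(a), they equal $nL(kB_k+o_P(1))$ and $nL(kI_k+o_P(1))$.

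With $\phi$ as in~\eqref{eq:phi}, it follows that $P(\Sigma|\mathbf D)\le2^{-nL(\phi-\epsilon)}$ w.h.p.\ for every $\epsilon>0$. Hence any list $\mathcal L(\mathbf D)$ with at most $2^{nL(\phi-2\epsilon)}$ members satisfies
\begin{align}
\Pr\big(\Sigma\in\mathcal L(\mathbf D)\big)\le o(1)+2^{-nL\epsilon}\to0 .\label{eq:list}
\end{align}

\emph{A list built from a scheme.} Fix a scheme and $\beta\in(0,1/2)$. By Lemma~\ref{lem:count}(c), there is $\eta>0$ such that $\Delta(\sigma)\le\phi-\eta$ whenever $M\ne\emptyset$. Take $0<\epsilon<\beta$ with $(k+4+2kR)\epsilon<\beta\eta$.

For $U,T\subseteq[m]$, let $\mathcal A(U)$ be the set of typical $k$-bundles whose $\Db$-rows lie in $U$. Let $\mathcal A'(U,T)\subseteq\mathcal A(U)$ consist of those that contain a pair $(i,\hat\Theta(i))$ with $i\in T$. Call $(U,T)$ \emph{admissible} if
\[
|\mathcal A(U)|\le m\,2^{n(\phi+(k+2)\epsilon)},\qquad|\mathcal A'(U,T)|\le m\,2^{n(\phi-\eta+(k+2)\epsilon)}.
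\]
Put $L_1=\lfloor\beta L\rfloor$, $L_3=\lceil\epsilon L\rceil$ and $L_2=L-L_1-L_3$. Let $\mathcal L(\mathbf D)$ contain every value of $\Sigma$ that, for some admissible $(U,T)$, is formed by $L_1$ bundles from $\mathcal A'(U,T)$, $L_2$ bundles from $\mathcal A(U)$, and $L_3$ arbitrary bundles. This list depends only on $\mathbf D$.

There are $4^m$ choices of $(U,T)$ and at most $m^{2k}$ bundles. Also, $m/L_1$ and $m/L_2$ are bounded. Using $\binom ur\le(eu/r)^r$ and $\phi>0$, we get
\begin{align}
\log|\mathcal L(\mathbf D)|&\le nL_1(\phi-\eta+(k+2)\epsilon)+nL_2(\phi+(k+2)\epsilon)+2kL_3\log m+O(m)\notag\\
&\le nL\big(\phi-\beta\eta+(k+2+2kR)\epsilon+o(1)\big).
\end{align}
For large $n$ this is at most $nL(\phi-2\epsilon)$, so~\eqref{eq:list} applies.

Now let $U$ be the set of regular rows and $T=\{i:\hat\Theta(i)=\Theta(i)\}$. Every bundle in $\mathcal A(U)$ is uncrossed, and every bundle in $\mathcal A'(U,T)$ also has $M\ne\emptyset$. By Lemma~\ref{lem:count}(a),(c) and Markov's inequality, this $(U,T)$ is admissible w.h.p. Moreover, w.h.p.\ at most $\epsilon L$ true bundles are atypical.

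Suppose these two events occur and $|T|\ge2\beta m$. Then at least $2\beta L$ batches meet $T$. So at least $L_1$ true bundles lie in $\mathcal A'(U,T)$, and at least $L_1+L_2$ lie in $\mathcal A(U)$. Thus $\Sigma\in\mathcal L(\mathbf D)$. By~\eqref{eq:list}, $\Pr(|T|\ge2\beta m)\to0$. Since $\beta$ and the scheme were arbitrary, $P_n\to0$.
\end{proof}

The argument for large batches holds even if the scheme knows $\mathbf S$. When the batches grow, publishing all the patterns therefore leaves the capacity unchanged. Any loss relative to $I_\infty$ comes from not knowing which pattern was applied to which row.

\section{Conclusion}
\label{sec:concl}
We have determined the matching capacity of Markov databases merged from separately sampled batches, together with a strong converse and the optimal matched fraction for unequal batches. The capacity is expressed through information rates. Some of these have closed forms, while others, such as the rate $I_1$ of a deletion channel, have no known closed form. We have not treated the boundary $R=C(w,\alpha)$. Our scheme also searches over all pools, and we leave open whether the same rates can always be reached in time polynomial in $m$.

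\appendix
\subsection{Proof of Lemma~\ref{lem:rates}}\label{app:rates}
(a) Let $O$ be any subcollection of $(\sS,\sX_1,\dots,\sX_a,\sY_1,\dots,\sY_a)$. Extend the rows and the pattern to infinitely many columns. The process of columns, including their repetition numbers and noise, is stationary and ergodic. Let $O_{u,v}$ be the part of $O$ generated by columns $u+1,\dots,v$, and let $p_{v-u}$ be its mass function.

Put $c=\min_{x,x'}P_{x,x'}/\pi(x')\in(0,1]$. By the Markov property,
\[
\Pr(O_{0,u}=o,\ O_{u,u+v}=o')\ge c^a\,p_u(o)\,p_v(o').
\]
Since $O_{0,u+v}$ is the componentwise concatenation of these two parts, $F_{u,v}=-\log(c^ap_{v-u}(O_{u,v}))$ satisfies $F_{0,u+v}\le F_{0,u}+F_{u,u+v}$. Kingman's theorem~\cite{kingman} states that for a nonnegative, integrable, subadditive process over an ergodic shift, $F_{0,n}/n$ converges almost surely and in $L^1$ to a constant. Hence so does $-\frac1n\log p(O)$.

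Each variable in (a) is a fixed linear combination of such terms. Taking expectations identifies the limits. They depend only on $|A|$ and $|M|$ because the pairs $(\sX_t,\sY_t)$ are exchangeable.

(b) Let $d_n(a,j)=aH(\sY_1)-H(\sY_{[a]}|\sX_{[j]})$, so that $d_n/n\to d$. The rows $\sX_t$ are independent, and $\sX_{a+1}$ is independent of $(\sX_{[a]},\sY_{[a]})$. Therefore
\begin{align}
d_n(a,j+1)-d_n(a,j)&=I(\sX_{j+1};\sY_{[a]},\sX_{[j]}),\\
d_n(a+1,0)-d_n(a,0)&=I(\sY_{a+1};\sY_{[a]}),\\
d_n(a+1,a+1)-d_n(a,a)&=I(\sY_{a+1};\sX_{[a+1]},\sY_{[a]}).\label{eq:incr}
\end{align}
By exchangeability, the first increment is nondecreasing in $j$ and the other two are nondecreasing in $a$.

(c) By data processing, \eqref{eq:incr} is at most $I(\sY_1;\sX_1,\sS)$. Summing over $a<k$ gives the bound on $kB_k$. Finally, the independence of $\sS,\sX_1,\dots,\sX_k$ gives
\[
kI(\sX_1;\sY_1)\le I(\sX_{[k]};\sY_{[k]})\le I(\sX_{[k]};\sY_{[k]}|\sS)=kI(\sX_1;\sY_1|\sS).
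\]
Dividing by $nk$ and taking limits completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:score}}\label{app:score}
It suffices to show that a uniformly chosen row $J$ violates each claim with probability $o(1)$. Write $X=X_J$, $Y=Y_{\Theta(J)}$, $l=b(J)$ and $q_r=W_r/m$. Given $l$, the triple $(X,S_l,Y)$ is distributed as $(\sX_1,\sS,\sY_1)$ and is independent of the other patterns. The score is $\log(N_1/N_0)$, where
\[
N_1=\sum_{r\in\mathcal B}q_r\,p(Y|X,S_r),\qquad N_0=\sum_{r\in\mathcal B}q_r\,p(Y|S_r).
\]
Given $(l,X,S_l,Y)$, the terms with $r\ne l$ have total mean at most $p(Y|X)$ in $N_1$ and at most $p(Y)$ in $N_0$. By Markov's inequality, with probability at least $1-2/n$,
\begin{align}
N_1\le q_l\,p(Y|X,S_l)+n\,p(Y|X),\qquad N_0\le q_l\,p(Y|S_l)+n\,p(Y).\label{eq:N}
\end{align}

(a) If $l\in\mathcal B$, then $N_1\ge q_l\,p(Y|X,S_l)$. With~\eqref{eq:N}, this gives
\[
\frac{N_1}{N_0}\ge\frac12\min\left\{\frac{p(Y|X,S_l)}{p(Y|S_l)},\ \frac{q_l\,p(Y|X,S_l)}{n\,p(Y)}\right\}.
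\]
Since $\frac1n\log q_l=-(1-\alpha_J)R+o(1)$ uniformly in $l$, the claim follows from Lemma~\ref{lem:rates}(a).

(b) If $\mathcal B=[L]$, then $N_0$ is the conditional probability of $Y$ given $\mathbf S$. So $\E[p(Y)/N_0]\le1$, and $N_0\ge p(Y)/n$ w.h.p. Also $N_0\ge q_l\,p(Y|S_l)$. With~\eqref{eq:N}, this gives
\[
\frac{N_1}{N_0}\le\min\left\{\frac{p(Y|X,S_l)}{p(Y|S_l)},\ \frac{n\,q_l\,p(Y|X,S_l)}{p(Y)}\right\}+n^2\,\frac{p(Y|X)}{p(Y)}.
\]
The claim again follows from Lemma~\ref{lem:rates}(a).\qed

\subsection{Proof of Lemma~\ref{lem:pair}}\label{app:pair}
In this proof, $x(j)$ is the $j$th symbol of a string $x$. Since the noise channel depends on its input, there is a function $v$ on the output alphabet for which $u(a)=\sum_{a'}p_{Y|X}(a'|a)v(a')$ is nonconstant. Subtract a constant from $v$ so that $u$ has mean zero under $\pi$.

Let $(\xi_h)_{h\in\mathbb Z}$ be the stationary chain and $r(h)=\E[u(\xi_0)u(\xi_h)]$. As $\mathbf P$ is positive, the chain mixes geometrically, at some rate $\zeta<1$. Put $z=\sum_{h\ge0}\mathbf P^hu$, so that $z-\mathbf Pz=u$. With inner products in $L^2(\pi)$,
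\[
V=\sum_{h\in\mathbb Z}r(h)=\langle u,2z-u\rangle=\|z\|^2-\|\mathbf Pz\|^2=\E\,\mathrm{Var}\big(z(\xi_1)\,|\,\xi_0\big).
\]
This is positive because $z$ is nonconstant and $\mathbf P$ is positive. Let $\mu>0$ be the mean of $p_S$, and define
\[
\Gamma(x,y)=\sum_{(j,t):\,|t-\mu j|\le n^{3/4}}u(x(j))\,v(y(t)),\qquad
\mathcal G_n=\{(x,y):\Gamma(x,y)\ge n\mu V/2\},
\]
where $j$ and $t$ range over the positions of $x$ and $y$.

By Kolmogorov's maximal inequality, w.h.p.\ $|\sum_{h\le j}\sS(h)-\mu j|\le n^{2/3}$ for all $j\le n$. Condition on such a pattern; the estimates below are uniform over these patterns. If output position $t$ comes from column $c(t)$, then $|t-\mu c(t)|\le n^{2/3}+s_{\max}$. So for large $n$ the sum includes every $(j,t)$ with $|j-c(t)|\le\sqrt n$. We have $\E[u(\sX_1(j))v(\sY_1(t))]=r(j-c(t))$, and only $O(\sqrt n)$ positions $t$ have $c(t)$ within $\sqrt n$ of an end of the row. Hence
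\begin{align}
\E\,\Gamma(\sX_1,\sY_1)=n\mu V+o(n),\qquad\E\,\Gamma(\sX_2,\sY_1)=0.\label{eq:means}
\end{align}

We bound the variance in both cases. Each factor $u(\cdot)$ or $v(\cdot)$ is bounded, centered and attached to one column, with at most $s_{\max}+1$ factors per column. Two factors at distance $h$ have covariance $O(\zeta^h)$. Four factors have joint cumulant $\kappa=O(\zeta^h)$, where $h$ is the largest gap between their consecutive columns. Indeed, making the two sides of this gap independent changes each mixed moment by $O(\zeta^h)$ and makes the cumulant zero. For centered variables,
\[
\mathrm{Cov}(Z_1Z_2,Z_3Z_4)=\E[Z_1Z_3]\,\E[Z_2Z_4]+\E[Z_1Z_4]\,\E[Z_2Z_3]+\kappa(Z_1,Z_2,Z_3,Z_4).
\]
So the absolute covariances of one term of $\Gamma$ with all terms sum to $O(\sum_{h\ge0}(h+1)^2\zeta^h)=O(1)$. There are $O(n^{7/4})$ terms, so $\mathrm{Var}\,\Gamma=O(n^{7/4})$. Chebyshev's inequality and~\eqref{eq:means} complete the proof.\qed

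\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}
(a) Condition on $\Theta$ and $b$. The first $\Db$-row of each block of $\mathcal P$ can be chosen in at most $m$ ways, and each further row of the block in at most $n$ ways. The indices $i_t$ with $t\in M$ are then determined. So there are at most $n^km^{|\mathcal P|+k-|M|}$ bundles to consider.

In an uncrossed bundle, the partner of a row $x_t$ with $t\notin M$ does not appear. Such a row is therefore independent of all the other contents. Different blocks of $\mathcal P$ use independent patterns. Thus the contents have density
\[
\prod_{A\in\mathcal P}2^{\imath(x_{A\cap M};y_A)}
\]
with respect to $Q=\prod_tp(x_t)p(y_t)$. Under~\eqref{eq:T1}, this density is at most $2^{n(\sum_Ad(|A|,|A\cap M|)+k\epsilon)}$. Since $\E_Q\,2^{\imath(x_{[k]};y_{[k]})}=1$, the event~\eqref{eq:T1} has $Q$-probability at most $2^{-n(d(k,k)-\epsilon)}$. Multiplying the three bounds proves the claim, because
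\[
\Delta(\sigma)=(|\mathcal P|+k-|M|-1)R+\sum_{A\in\mathcal P}d(|A|,|A\cap M|)-d(k,k).
\]

For (b) and (c), let $f(a,j)=g(a,j)-\lambda a$ for $1\le a\le k$ and $0\le j\le a$, with $\lambda$ chosen below. Then
\begin{align}
\Delta(\sigma)=\sum_{A\in\mathcal P}f(|A|,|A\cap M|)+k\lambda-g(k,k).\label{eq:f}
\end{align}
As $f-d$ is affine, $f$ has the three convexity properties of Lemma~\ref{lem:rates}(b). The corner values of $g$ are
\[
g(1,0)=0,\quad g(1,1)=I_1-R,\quad g(k,k)=kB_k-(2k-1)R,\quad g(k,0)=g(k,k)+k(R-I_k).
\]

(b) The hypothesis gives $k\ge2$, $R<I_k$ and $g(k,k)>0$. Take $\lambda=g(k,k)/k>0$. Then $f(k,k)=0$, while $f(1,0)$, $f(1,1)$ and $f(k,0)$ are negative. By convexity in $a$, we have $f(a,0)<0$ for all $a$ and $f(a,a)<0$ for $a<k$. By convexity in $j$, we get $f(a,j)<0$ whenever $(a,j)\ne(k,k)$. Now~\eqref{eq:f} gives $\Delta(\sigma)<0$ for every false shape.

(c) Take $\lambda=\max\{0,g(k,0)/k\}$, so that $k\lambda-g(k,k)=\phi$. The hypothesis gives $\phi>0$ and $R>I_1$. Hence $f(1,0)$ and $f(k,0)$ are nonpositive, while $f(1,1)$ and $f(k,k)$ are negative. By convexity in $a$, we have $f(a,0)\le0$ and $f(a,a)<0$ for all $a$. By convexity in $j$, we get $f(a,j)<0$ for $j\ge1$. Now~\eqref{eq:f} gives $\Delta(\sigma)\le\phi$, with strict inequality if $M\ne\emptyset$.\qed

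\end{document}
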